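\documentclass[leqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\gw}{\mathsf{GW}}
\newcommand{\pgw}{\mathsf{PGW}}
\newcommand{\mpgw}{\mathsf{mPGW}}
\newcommand{\Pd}{\mathsf{P}}
\newcommand{\Rd}{\mathsf{R}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\diam}{\operatorname{diam}}

\title{A short proof of the metric properties of robust partial Gromov-Wasserstein distances}
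\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust partial Gromov-Wasserstein distances of Chhoa et al.\ compare two metric measure spaces by balancing the mass that a partial matching discards against the $L^p$ distortion of the mass that it keeps. We give a short, self-contained proof of their main theorem, that this construction yields a metric. The triangle inequality comes from applying the classical gluing formula directly to partial couplings, with no optimal plans, decompositions of measures or auxiliary spaces. The distance has two normalizations, which were originally identified with each other. Our proof covers the mass-constrained one for all $p\in[1,\infty]$ and the other one for $p\geq 2$. This is the whole range in which the theorem is true: in the remaining case, three spaces with at most four points violate the triangle inequality. We also obtain corrected forms of the accompanying results on topology and robustness.
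\end{abstract}

\section{Introduction}

To compare two shapes or networks that lie in different spaces, one looks for a correspondence between them that nearly preserves distances. M\'emoli's \textit{Gromov-Wasserstein (GW) distances} \cite{memoli} make this precise for metric spaces carrying probability measures. For two such spaces $(X,d_X,\mu_X)$ and $(Y,d_Y,\mu_Y)$, one minimizes
\[
\left(\iint |d_X(x,x')-d_Y(y,y')|^p\,d\pi(x,y)\,d\pi(x',y')\right)^{1/p}
\]
over all measures $\pi$ with marginals $\mu_X$ and $\mu_Y$. Since all of the mass must be matched, one remote outlier can dominate the result. Chapel et al.\ \cite{chapel} therefore proposed to match only a prescribed fraction of it.

Chhoa et al.\ \cite{chhoa} showed that this partial problem does not give a metric. Adapting a construction of Raghvendra et al.\ \cite{rsz}, they chose the discarded fraction so as to balance the remaining distortion, and called the result the \textit{robust partial Gromov-Wasserstein distance}. It depends on a scale $k$ and comes in two normalizations, $\mpgw_p^k$ and $\pgw_p^k$, which \cite{chhoa} treats as equal. Their main theorem \cite[Theorems 4.3 and 4.5, Corollary 4.6]{chhoa} asserts that the robust distance is a metric on isomorphism classes of compact, fully supported spaces.

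The substance of that theorem is the triangle inequality. Its proof in \cite{chhoa}, like the related proofs in \cite{rsz,gong}, extracts the mass common to two optimal partial couplings, cuts both couplings down to that mass, and invokes the triangle inequality for the classical distance. We observe that this reduction can be skipped. The formula that glues exact couplings also glues partial ones, and the only additional fact needed is that $st\geq s+t-1$ for $s,t\in[0,1]$.

\paragraph{Main Contributions and Outline.}
Section \ref{sec:basics} fixes notation and relates the two normalizations. Section \ref{sec:approx} proves two estimates for the partial problem, each from one explicit formula (Lemma \ref{lem:complete} and Theorem \ref{thm:glue}), and compares the argument with earlier ones. The main theorem, Theorem \ref{thm:main}, then takes a few lines: $\mpgw_p^k$ is a metric for $1\leq p\leq\infty$, and $\pgw_p^k$ is a metric for $2\leq p\leq\infty$. No result of \cite{chhoa} is used.

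Corollary 4.6 of \cite{chhoa} also asserts that $\pgw_p^k$ is a metric for $1\leq p<2$. That part of the statement is false, for every such $p$ and every $k>0$ (Example \ref{ex:triangle}); the cause is an incorrect scaling exponent (Remark \ref{rem:exponent}). In this range we show that $\pgw_p^k$ is non-degenerate and satisfies the triangle inequality up to a factor $2/p$ (Proposition \ref{prop:compare}).

The last two subsections are not needed for the main theorem. They apply the same estimates to the comparison with the GW topology (Theorem \ref{thm:topology}) and to robustness (Corollary \ref{cor:robust}). The corresponding statements in \cite{chhoa} also need amending, as Examples \ref{ex:topology} and \ref{ex:robust} show.

\section{Basics of Partial Couplings and Their Distances}\label{sec:basics}

Throughout the paper $p\in[1,\infty]$, and $2/\infty=0$.

\subsection{Measure Theory Background}

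\paragraph{Spaces and couplings.}
A \define{pmm-space} $X=(X,d_X,\mu_X)$ is a complete separable metric space with a Borel probability measure. It is \define{fully supported} if $\mu_X$ has support $X$. An \define{isomorphism} is an isometric bijection that preserves the measures. We write $|\gamma|$ for the mass of a measure $\gamma$ and indicate marginals by subscripts. A \define{partial coupling} of $X$ and $Y$ is a nonnegative Borel measure $\gamma$ on $X\times Y$ with $\gamma_X\leq\mu_X$ and $\gamma_Y\leq\mu_Y$. It is a \define{coupling} if both are equalities.

\paragraph{Disintegration.}
For every finite Borel measure $\alpha$ on $X\times Y$, there is a measurable family of probability measures $\kappa^y$ on $X$ with $d\alpha(x,y)=d\kappa^y(x)\,d\alpha_Y(y)$ \cite[Theorem 6.3]{kallenberg}. If $\alpha$ is a partial coupling, then $\alpha_Y$ has a density $f:Y\to[0,1]$ with respect to $\mu_Y$. Setting $\alpha^y=f(y)\kappa^y$ gives
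\begin{equation}\label{eq:kernel}
d\alpha(x,y)=d\alpha^y(x)\,d\mu_Y(y),\qquad |\alpha^y|\leq 1.
\end{equation}

\subsection{Partial Gromov-Wasserstein Distances}

\paragraph{Gromov-Wasserstein distance.}
The \define{$p$-distortion} of a finite measure $\gamma$ on $X\times Y$ is
\[
\dis_p(\gamma)=\norm{d_X-d_Y}_{L^p(\gamma\otimes\gamma)},
\]
where $d_X-d_Y$ denotes the function $((x,y),(x',y'))\mapsto d_X(x,x')-d_Y(y,y')$. Directly from the definition,
\begin{equation}\label{eq:basic}
\dis_p(\gamma')\leq\dis_p(\gamma)\ \text{ if }\gamma'\leq\gamma,
\qquad
\dis_p(t\gamma)=t^{2/p}\,\dis_p(\gamma)\ \text{ for }t>0.
\end{equation}
The \define{GW distance} $\gw_p(X,Y)$ is the infimum of $\dis_p$ over all couplings. We need one classical fact about it, which \cite{chhoa} also uses. We recall M\'emoli's argument for completeness.

\begin{theorem}[{\cite[Theorem 5.1(a)]{memoli}}]\label{thm:memoli}
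Compact, fully supported pmm-spaces $X$ and $Y$ with $\gw_1(X,Y)=0$ are isomorphic.
\end{theorem}

\begin{proof}
The couplings form a weakly compact set on which $\dis_1$ is continuous, so some coupling $\pi$ has $\dis_1(\pi)=0$. By continuity, $d_X(x,x')=d_Y(y,y')$ for all $(x,y),(x',y')$ in the support $S$ of $\pi$. The projections of $S$ are compact and have full measure, so they are $X$ and $Y$. Thus $S$ is the graph of an isometric bijection. This bijection carries $\mu_X$ to $\mu_Y$ because $\pi(S)=1$.
\end{proof}

\paragraph{The two normalizations.}
One can either discard part of the mass, or keep unit mass and let the marginals exceed their targets.

\begin{definition}[Partial GW Distances \cite{chapel,chhoa}]
For $\delta\in[0,1)$ and $\eps\in[0,\infty)$, set
\begin{align*}
\mpgw_{1-\delta,p}(X,Y)&=\inf\{\dis_p(\gamma):\gamma\text{ is a partial coupling},\ |\gamma|=1-\delta\},\\
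\pgw_{\eps,p}(X,Y)&=\inf\{\dis_p(\pi):|\pi|=1,\ \pi_X\leq(1+\eps)\mu_X,\ \pi_Y\leq(1+\eps)\mu_Y\}.
\end{align*}
We abbreviate $\mpgw_{1-\delta,p}$ to $\Pd_\delta$.
\end{definition}

Scaling a partial coupling down does not increase its distortion, so $\Pd_\delta$ is also the infimum over partial couplings of mass \emph{at least} $1-\delta$. When $\delta=\eps/(1+\eps)$, the map $\pi\mapsto(1-\delta)\pi$ is a bijection between the two feasible sets in the definition. Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:scaling}
\Pd_\delta=(1-\delta)^{2/p}\,\pgw_{\eps,p},\qquad \delta=\frac{\eps}{1+\eps}.
\end{equation}

\begin{remark}\label{rem:exponent}
In \cite[Proposition 3.13]{chhoa}, this identity appears with exponent $1$ in place of $2/p$. That exponent is correct only for $p=2$. The identity is used there to transfer the triangle inequality from one normalization to the other.
\end{remark}

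\section{Approximate Metric Properties of \texorpdfstring{$\mpgw$}{mPGW}}\label{sec:approx}

This section contains the two estimates behind all of our results.

\subsection{Approximate Non-Degeneracy}

A partial coupling can be completed by matching the leftover mass independently. This is a standard device, familiar from the construction of maximal couplings.

\begin{lemma}[Completion]\label{lem:complete}
Let $X$ and $Y$ be pmm-spaces of diameter at most $D$. For $\delta\in[0,1)$ and every finite $q\in[1,p]$,
\[
\gw_q(X,Y)^q\leq\Pd_\delta(X,Y)^q+2\delta D^q.
\]
\end{lemma}

\begin{proof}
A partial coupling $\gamma$ of mass $1-\delta$ lies below the coupling
\begin{equation}\label{eq:complete}
\pi=\gamma+\delta^{-1}(\mu_X-\gamma_X)\otimes(\mu_Y-\gamma_Y),
\end{equation}
where we take $\pi=\gamma$ if $\delta=0$. The nonnegative measure $\pi\otimes\pi-\gamma\otimes\gamma$ has mass $1-(1-\delta)^2\leq2\delta$, and $|d_X-d_Y|\leq D$. Hence $\dis_q(\pi)^q\leq\dis_q(\gamma)^q+2\delta D^q$. Since $|\gamma|\leq1$, H\"older's inequality gives $\dis_q(\gamma)\leq\dis_p(\gamma)$. Now take the infimum over $\gamma$.
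\end{proof}

\subsection{Approximate Triangle Inequality}

\begin{theorem}[Approximate Triangle Inequality]\label{thm:glue}
For pmm-spaces $X,Y,Z$ and $a,b\geq0$ with $a+b<1$,
\[
\Pd_{a+b}(X,Z)\leq\Pd_a(X,Y)+\Pd_b(Y,Z).
\]
\end{theorem}

\begin{proof}
Let $\alpha$ and $\beta$ be partial couplings of $X,Y$ and of $Y,Z$, with masses $1-a$ and $1-b$. Disintegrate both over $\mu_Y$ as in \eqref{eq:kernel}, and define a measure on $X\times Y\times Z$ by
\begin{equation}\label{eq:glue}
d\lambda(x,y,z)=d\alpha^y(x)\,d\beta^y(z)\,d\mu_Y(y).
\end{equation}
Integrating out $z$ multiplies $\alpha$ by $|\beta^y|\leq1$, so $\lambda_{X\times Y}\leq\alpha$. Likewise $\lambda_{Y\times Z}\leq\beta$. Therefore $\gamma=\lambda_{X\times Z}$ is a partial coupling of $X$ and $Z$, and its mass is
\[
\int|\alpha^y|\,|\beta^y|\,d\mu_Y(y)\geq\int\big(|\alpha^y|+|\beta^y|-1\big)\,d\mu_Y(y)=1-a-b.
\]
By Minkowski's inequality in $L^p(\lambda\otimes\lambda)$ and \eqref{eq:basic},
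\[
\Pd_{a+b}(X,Z)\leq\dis_p(\gamma)\leq\dis_p(\lambda_{X\times Y})+\dis_p(\lambda_{Y\times Z})\leq\dis_p(\alpha)+\dis_p(\beta).
\]
Take the infimum over $\alpha$ and $\beta$.
\end{proof}

\begin{remark}
For finite, fully supported spaces, $\gamma$ is the matrix product $\alpha\,\mathrm{Diag}(\mu_Y)^{-1}\beta$, exactly as for ordinary couplings.
\end{remark}

\subsection{Related Work}

\paragraph{Relation to Raghvendra et al.\ and Chhoa et al.}
The inequality of Theorem \ref{thm:glue} is not new. It is implicit in the proof of \cite[Theorem 4.5]{chhoa}, which follows the argument for partial Wasserstein distances in \cite[Section 2]{rsz}. We take from those papers the plan of adding the discarded masses.

The proof in \cite{chhoa} begins with optimal partial couplings, whose existence is a separate theorem, proved there for compact spaces. It forms the meet of their two $Y$-marginals, bounds the mass of the meet, and disintegrates in order to cut both couplings down. It then normalizes to obtain three auxiliary pmm-spaces and applies the triangle inequality for $\gw_p$, which itself rests on gluing and Minkowski's inequality. Our proof keeps only that innermost gluing argument and adds a one-line mass bound. The triangle inequality for $\gw_p$ comes out as the case $a=b=0$.

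For non-degeneracy, \cite[Theorem 4.3]{chhoa} reaches Theorem \ref{thm:memoli} through a weak limit of relaxed couplings, with a semicontinuity lemma for $p=\infty$. Lemma \ref{lem:complete} replaces both by an explicit bound.

\paragraph{Relation to Gong et al.}
The shortest earlier argument for partial GW distances that we know is \cite[Proposition 2.1(iii)]{gong}. It proves the analogue of Theorem \ref{thm:glue} for $p=2$ and squared distances. Starting from optimal plans, it splits the middle measure into four parts using the meet, splits each plan in two, glues the common parts, rescales, and invokes the GW triangle inequality. In our notation, the meet has density $\min(|\alpha^y|,|\beta^y|)$, while \eqref{eq:glue} retains the smaller density $|\alpha^y||\beta^y|$. The smaller density obeys the same lower bound and requires no splitting.

\paragraph{Other gluing arguments.}
For exact couplings, \eqref{eq:glue} is the usual proof of the gluing lemma \cite[Lemma 7.6]{villani}; for partial couplings it amounts to composing sub-Markov kernels. A version with the kernels normalized to probability measures appears in \cite[Lemma 3.9]{chhoa}, for a different distance, and incurs multiplicative losses. Bai et al.\ \cite{bai} treat a penalized partial GW distance by adjoining auxiliary points and gluing exact couplings. Nakajima \cite{nakajima} uses couplings to simplify the proof that Gromov's box distance, which balances discarded mass against uniform distortion, is a metric.

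\section{Robust Partial Gromov-Wasserstein Distances}\label{sec:robust}

\begin{definition}[{Robust Partial GW Distances \cite[Definitions 4.2 and 4.4]{chhoa}}]
For $k\geq0$, set
\begin{align*}
\mpgw_p^k(X,Y)&=\inf\{\delta\in[0,1):\mpgw_{1-\delta,p}(X,Y)\leq k\delta\},\\
\pgw_p^k(X,Y)&=\inf\Big\{\frac{\eps}{1+\eps}:\eps\geq0,\ \pgw_{\eps,p}(X,Y)\leq k\eps\Big\}.
\end{align*}
Both infima are taken in $[0,1]$, so that $\inf\emptyset=1$.
\end{definition}

By \eqref{eq:scaling}, both distances have the form
\begin{equation}\label{eq:weight}
\Rd(X,Y)=\inf\{\delta\in[0,1):\Pd_\delta(X,Y)\leq\delta\,w(\delta)\},
\end{equation}
where $w(\delta)=k$ for $\mpgw_p^k$ and $w(\delta)=k(1-\delta)^{2/p-1}$ for $\pgw_p^k$. We call $\delta$ \define{admissible} for $(X,Y)$ if it belongs to the set in \eqref{eq:weight}.

\subsection{Metric Properties of \texorpdfstring{$\mpgw_p^k$ and $\pgw_p^k$}{the Robust Distances}}

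\begin{theorem}[Metric Properties]\label{thm:main}
Let $k\geq0$, and let $\Rd$ be either $\mpgw_p^k$ with $1\leq p\leq\infty$ or $\pgw_p^k$ with $2\leq p\leq\infty$. Then $\Rd$ satisfies the triangle inequality on all pmm-spaces, and it is a metric on the isomorphism classes of compact, fully supported pmm-spaces.
\end{theorem}

\begin{proof}
In both cases $w$ is nondecreasing. Symmetry is clear. If $X$ and $Y$ are isomorphic, then $\Pd_0(X,Y)=0$, so $\Rd(X,Y)=0$.

\emph{Non-degeneracy.} Let $X,Y$ be compact and fully supported, with diameters at most $D$. For every admissible $\delta$, Lemma \ref{lem:complete} with $q=1$ gives
\[
\gw_1(X,Y)\leq\delta\,\big(w(\delta)+2D\big).
\]
If $\Rd(X,Y)=0$, the right side can be made arbitrarily small, and Theorem \ref{thm:memoli} shows that $X$ and $Y$ are isomorphic.

\emph{Triangle inequality.} Let $a$ be admissible for $(X,Y)$ and $b$ for $(Y,Z)$. If $a+b<1$, Theorem \ref{thm:glue} gives
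\[
\Pd_{a+b}(X,Z)\leq a\,w(a)+b\,w(b)\leq(a+b)\,w(a+b),
\]
so $\Rd(X,Z)\leq a+b$. The bound $\Rd\leq1$ covers the case $a+b\geq1$, and also the case in which a pair has no admissible value. Take the infimum over $a$ and $b$.
\end{proof}

\paragraph{Counterexample.}
For $\pgw_p^k$ with $p<2$, the function $w$ is decreasing, and the theorem fails.

\begin{example}\label{ex:triangle}
Let $1\leq p<2$. Multiplying $k$ and all distances by the same positive constant leaves $\pgw_p^k$ unchanged, so it suffices to treat one value of $k>0$. We take $k=5\,(8/25)^{1/p}$ and the following spaces:
\begin{itemize}
\item $X=\{x_1,x_2\}$, with $d_X(x_1,x_2)=4$ and $\mu_X=(\frac23,\frac13)$;
\item $Y=\{y_1,y_2,y_3,y_4\}$, with the ultrametric $d_Y(y_i,y_j)=2^{j-2}$ for $i<j$ and $\mu_Y=(\frac13,\frac13,\frac16,\frac16)$;
\item $Z=\{z_1,z_2,z_3\}$, with all nonzero distances equal to $2$ and $\mu_Z=(\frac13,\frac13,\frac13)$.
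\end{itemize}
Put masses $\frac25,\frac25,\frac15$ on $(x_1,y_1),(x_1,y_2),(x_2,y_4)$, and the same masses on $(y_1,z_1),(y_2,z_2),(y_3,z_3)$. Both measures are feasible for $\pgw_{\eps,p}$ with $\eps=\frac15$. In each, the distance between the first two atoms is distorted by $1$, and no other distance is distorted. Both distortions therefore equal $(8/25)^{1/p}=k/5$, and so
\[
\pgw_p^k(X,Y)\leq\tfrac16,\qquad\pgw_p^k(Y,Z)\leq\tfrac16.
\]

Now let $\eps\leq2$ and let $\pi$ be feasible for $\pgw_{\eps,p}(X,Z)$. Since $d_X$ takes only the values $0$ and $4$, we have $|d_X-d_Z|=2$ whenever $z\neq z'$. The event $z=z'$ has $\pi\otimes\pi$-measure $\sum_i\pi_Z(z_i)^2\leq\max_i\pi_Z(z_i)\leq(1+\eps)/3$. Hence
\[
\pgw_{\eps,p}(X,Z)\geq2\Big(\frac{2-\eps}{3}\Big)^{1/p}.
\]
At $\eps=\frac12$, the right side equals $(5/4)^{2/p-1}k\eps$, which exceeds $k\eps$. The right side is continuous and decreasing, so it exceeds $k\eps$ on an interval $[0,\eps_0]$ with $\eps_0>\frac12$. We conclude that
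\[
\pgw_p^k(X,Z)\geq\frac{\eps_0}{1+\eps_0}>\frac13\geq\pgw_p^k(X,Y)+\pgw_p^k(Y,Z).
\]
\end{example}

\paragraph{Relaxed Triangle Inequality.}
In this range, $\pgw_p^k$ is still within a constant factor of a metric.

\begin{proposition}\label{prop:compare}
For $1\leq p<2$ and $k\geq0$,
\[
\mpgw_p^k\leq\pgw_p^k\leq\tfrac2p\,\mpgw_p^k.
\]
Consequently, $\pgw_p^k$ satisfies the triangle inequality up to a factor $2/p$, and it vanishes on a pair of compact, fully supported pmm-spaces if and only if they are isomorphic.
\end{proposition}

\begin{proof}
Put $\theta=2/p>1$. The first inequality holds because $k(1-\delta)^{\theta-1}\leq k$. For the second, note that $\pgw_{\eps,p}$ is nonincreasing in $\eps$. By \eqref{eq:scaling}, for $0\leq\delta\leq c<1$ we therefore have
\begin{equation}\label{eq:criterion}
\frac{\Pd_\delta(X,Y)}{(1-\delta)^\theta}\leq\frac{kc}{1-c}
\quad\Longrightarrow\quad\pgw_p^k(X,Y)\leq c.
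\end{equation}
Suppose that $\Pd_\delta(X,Y)\leq k\delta$, and let $c=\theta\delta$. If $c<1$, Bernoulli's inequality $(1-\delta)^\theta\geq1-c$ and \eqref{eq:criterion} give $\pgw_p^k(X,Y)\leq\theta\delta$. If $c\geq1$, this bound is trivial. Taking the infimum over $\delta$ proves the second inequality. The remaining claims follow from Theorem \ref{thm:main} for $\mpgw_p^k$.
\end{proof}

\subsection{Topological Equivalence}

For finite $p$, the robust distances induce the GW topology on every family of spaces of uniformly bounded diameter. Without such a bound, the difference between the two notions of convergence is measured by the \define{$p$-diameter} $\diam_p(X)=\norm{d_X}_{L^p(\mu_X\otimes\mu_X)}$.

\begin{theorem}[Comparison of Topologies]\label{thm:topology}
Let $k>0$ and $p\in[1,\infty]$, let $\Rd$ be $\mpgw_p^k$ or $\pgw_p^k$, and let $X_n,X$ be compact pmm-spaces.
\begin{enumerate}[(A)]
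\item If $\gw_p(X_n,X)\to0$, then $\Rd(X_n,X)\to0$ and $\diam_p(X_n)\to\diam_p(X)$.
\item Suppose that $p<\infty$ and $\Rd(X_n,X)\to0$. If the diameters of the $X_n$ are bounded, or if $\diam_p(X_n)\to\diam_p(X)$, then $\gw_p(X_n,X)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) Since $\Pd_\delta\leq\gw_p$ and $w>0$, each $\delta\in(0,1)$ is admissible for $(X_n,X)$ once $n$ is large. Minkowski's inequality gives $|\diam_p(X_n)-\diam_p(X)|\leq\gw_p(X_n,X)$.

(B) Choose admissible $\delta_n\to0$, so that $\Pd_{\delta_n}(X_n,X)\to0$. If the diameters are bounded, Lemma \ref{lem:complete} with $q=p$ finishes the proof.

Suppose instead that the $p$-diameters converge to $\diam_p(X)$. Choose partial couplings $\gamma_n$ of mass $1-\delta_n$ with $\dis_p(\gamma_n)\to0$. Complete them to couplings $\pi_n$ by \eqref{eq:complete}, and put $\sigma_n=\pi_n\otimes\pi_n-\gamma_n\otimes\gamma_n$. Since $d_X$ is bounded and $|\sigma_n|\to0$, we have $\int d_X^p\,d\sigma_n\to0$. Equivalently, $\norm{d_X}_{L^p(\gamma_n\otimes\gamma_n)}\to\diam_p(X)$. The norms $\norm{d_{X_n}}_{L^p(\gamma_n\otimes\gamma_n)}$ have the same limit, because $\dis_p(\gamma_n)\to0$. Thus
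\[
\int d_{X_n}^p\,d\sigma_n=\diam_p(X_n)^p-\norm{d_{X_n}}_{L^p(\gamma_n\otimes\gamma_n)}^p\to0,
\]
and $\dis_p(\pi_n)^p\leq\dis_p(\gamma_n)^p+\int(d_{X_n}^p+d_X^p)\,d\sigma_n\to0$.
\end{proof}

Part (B) is stated in \cite[Theorem 4.8]{chhoa} with no condition on diameters. The proof there relies on the bound $|d\pi_X/d\mu_X-1|\leq\eps$, whereas the constraint $\pi_X\leq(1+\eps)\mu_X$ controls this density only from above. A rescaling of \cite[Example 4.9]{chhoa} shows that some condition is necessary.

\begin{example}\label{ex:topology}
Let $X$ be a single point. For $n\geq2$, let $X_n$ consist of two points at distance $n$, with masses $1-\frac1n$ and $\frac1n$. Discarding the second point gives $\Pd_{1/n}(X_n,X)=0$, so $\Rd(X_n,X)\leq\frac1n$. On the other hand, for every $p\in[1,\infty]$,
\[
\gw_p(X_n,X)\geq\gw_1(X_n,X)=2\big(1-\tfrac1n\big)\geq1.
\]
\end{example}

\subsection{Robustness}

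\begin{corollary}[Robustness]\label{cor:robust}
Let $k\geq0$ and $p\in[1,\infty]$, and let $X,Y,\tilde Y$ be pmm-spaces with $\pgw_{\eps,p}(Y,\tilde Y)=0$. With $b=\eps/(1+\eps)$, we have
\begin{align*}
|\mpgw_p^k(X,Y)-\mpgw_p^k(X,\tilde Y)|&\leq b,\\
|\pgw_p^k(X,Y)-\pgw_p^k(X,\tilde Y)|&\leq\max(1,2/p)\,b.
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:scaling}, $\Pd_b(Y,\tilde Y)=0$, so both robust distances between $Y$ and $\tilde Y$ are at most $b$. In the cases covered by Theorem \ref{thm:main}, the claim follows from the triangle inequality.

It remains to treat $\pgw_p^k$ with $\theta=2/p>1$. Let $a$ be admissible for $(X,Y)$ and put $c=a+\theta b$. By symmetry in $Y$ and $\tilde Y$, it suffices to show that $\pgw_p^k(X,\tilde Y)\leq c$, and we may assume $c<1$. Theorem \ref{thm:glue} and Bernoulli's inequality give, respectively,
\[
\Pd_{a+b}(X,\tilde Y)\leq ka(1-a)^{\theta-1}
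\qquad\text{and}\qquad
(1-a-b)^\theta\geq(1-a)^{\theta-1}(1-c).
\]
Since $a\leq c$, we can apply \eqref{eq:criterion} with $\delta=a+b$.
\end{proof}

For $p\geq2$, this contains the bound $\eps$ of \cite[Corollary 4.12]{chhoa}. For $\pgw_p^k$ with $p<2$ that bound fails, because the factor $2/p$ cannot be lowered.

\begin{example}\label{ex:robust}
Let $\theta=2/p>1$ and $k>0$. Fix $a,b>0$ with $a+b<1$, and define $r$ by
\[
r(1-a-b)^\theta=ka(1-a)^{\theta-1}.
\]
Let $\tilde Y$ consist of $N$ points at mutual distance $r$, with the uniform measure. Form $Y$ by scaling this measure by $1-b$ and adding a point $y_*$ of mass $b$ at distance $2r$ from the others. Then $\pgw_{\eps,p}(Y,\tilde Y)=0$ for $\eps=b/(1-b)$. Let $X=\{x_1,x_2\}$, with distance $2r$ and masses $1-b$ and $b$.

Put mass $b$ on $(x_2,y_*)$ and spread mass $1-a-b$ uniformly over $\{x_1\}\times\tilde Y$. This partial coupling has mass $1-a$ and distortion at most $r(1-a-b)^\theta$, so $\pgw_p^k(X,Y)\leq a$.

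Next, $|d_X-d_{\tilde Y}|=r$ whenever the two points of $\tilde Y$ are distinct. As in Example \ref{ex:triangle}, this gives $\pgw_{\eta,p}(X,\tilde Y)\geq r\,(1-\frac{1+\eta}{N})^{1/p}$ for $0\leq\eta\leq N-1$. For fixed $\eta_0<r/k$ and large $N$, this bound exceeds $k\eta$ on all of $[0,\eta_0]$. Hence
\[
\liminf_{N\to\infty}\pgw_p^k(X,\tilde Y)\geq\frac{r}{k+r}
=\frac{a}{a+(1-a)^{1-\theta}(1-a-b)^\theta}=a+\theta ab+O(b^2)
\]
as $b\to0$ with $a$ fixed. Choose $a$ close to $1$, then $b$ small, then $N$ large. The difference $\pgw_p^k(X,\tilde Y)-\pgw_p^k(X,Y)$, divided by either $b$ or $\eps$, then comes arbitrarily close to $\theta$.
\end{example}

\begin{thebibliography}{9}

\bibitem{bai}
Y.~Bai, R.~Diaz Martin, A.~Kothapalli, H.~Du, X.~Liu, and S.~Kolouri.
Partial Gromov-Wasserstein metric.
In \textit{International Conference on Learning Representations}, 2025. arXiv:2402.03664.

\bibitem{chapel}
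L.~Chapel, M.~Z. Alaya, and G.~Gasso.
Partial optimal transport with applications on positive-unlabeled learning.
In \textit{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{chhoa}
J.~Chhoa, M.~Ivanitskiy, F.~Jiang, S.~Li, D.~McBride, T.~Needham, and K.~O'Hare.
Metric properties of partial and robust Gromov-Wasserstein distances.
arXiv:2411.02198, 2024.

\bibitem{gong}
X.~Gong, S.~Nietert, and Z.~Goldfeld.
Robust alignment via partial Gromov-Wasserstein distances.
arXiv:2506.21507, 2025.

\bibitem{kallenberg}
O.~Kallenberg.
\textit{Foundations of Modern Probability}. Second edition, Springer, 2002.

\bibitem{memoli}
F.~M\'emoli.
Gromov-Wasserstein distances and the metric approach to object matching.
\textit{Foundations of Computational Mathematics}, 11:417--487, 2011.

\bibitem{nakajima}
H.~Nakajima.
Box distance and observable distance via optimal transport.
arXiv:2204.04893, 2022.

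\bibitem{rsz}
S.~Raghvendra, P.~Shirzadian, and K.~Zhang.
A new robust partial $p$-Wasserstein-based metric for comparing distributions.
In \textit{International Conference on Machine Learning}, 2024. arXiv:2405.03664.

\bibitem{villani}
C.~Villani.
\textit{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\end{thebibliography}

\end{document}
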